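# INFINITE GRADIENT VARIANCE FROM RELU AND BATCH NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient explosion in networks with ReLU and batch normalization is usually measured by the variance of the gradient. We ask whether this variance exists, and show that without the regularizer $\epsilon$ it does not. At initialization, the gradient of $N$ blocks has a finite $p$-th moment exactly when $p<1+1/N$, for every width $d\ge2$ and every batch size $B\ge3$. The same exponent governs the minibatch noise at typical fixed weights of a wide network, even for Gaussian or bounded data. With $\epsilon>0$, the variance grows by a factor of order $\epsilon^{-1/2}$ per layer. With leaky ReLU, it is finite at every depth without any $\epsilon$, once $B\ge4$ and $d\ge9$.

## 1 INTRODUCTION

Backpropagation multiplies one Jacobian per layer, so a deep network is trainable only if this product stays under control. Careful initialization (He et al., 2015) and batch normalization (Ioffe & Szegedy, 2015) were meant to provide that control. Yet batch normalization combined with ReLU multiplies the gradient variance by about $\pi/(\pi-1)$ per layer (Yang et al., 2019; Luther & Seung, 2019).

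The paper that prompted this work (Anonymous) derives that factor as a lower bound, examines perfectly correlated activations, and proposes a layer-wise clipping rule, LALC. It leaves an upper bound open, because the normalizing variance can approach zero, and defers the treatment of $\epsilon$. Existing results avoid this difficulty. Yang et al. (2019) first send the width to infinity and obtain a finite rate for $B\ge4$. Paik & Choi (2023) bound one layer on an event of high probability, ignoring sampling error. Meterez et al. (2024) bound the expected logarithm of the gradient for linear activations and orthogonal weights. In the other direction, Soleymani et al. (2026) use nearly rank-deficient batches to construct exponentially large Lipschitz constants. Theirs is a worst-case result for specially chosen weights.

We ask which moments of the gradient exist in the finite network itself. The question also matters for optimization. Gradient noise with only $p<2$ moments is a common hypothesis and a standard justification for clipping (Şimşekli et al., 2019; Zhang et al., 2020). Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) derive power laws from light-tailed data, but for the stationary law of the iterates. Here the power law is present in a single gradient, and its exponent depends on the depth alone. To our knowledge, this is the first exact tail index for the gradient of a deep normalized network.

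## 2 HOW THE VARIANCE BECOMES INFINITE

A neuron has a large gradient when its standard deviation is small. This is most likely when the incoming activations have low rank, and it already affects the perfectly correlated case of Anonymous (Theorem 2). Write $g^n=\partial L/\partial x^n$, where $L$ is the loss.

**Proposition 1.** *Let $x^1=\mathrm{BatchNorm}(W\,\mathrm{ReLU}(x^0))$ with population statistics. Let $x^0=bt$, where $t\in\mathbb R^d$ has at least three nonzero entries, and let $b$, $W$ and $g^1$ be independent and standard normal. Then*

$$E_W\Big[\sum_i\mathrm{Var}(x_i^0)\mathrm{Var}(g_i^0)\Big/\sum_j\mathrm{Var}(x^1_j)\mathrm{Var}(g^1_j)\Big]=\infty .$$

*Proof.* See Appendix A.1. □

A finite batch of independent inputs can come arbitrarily close to this situation, because ReLU may block almost all of it. Let $x^n\in\mathbb R^{d\times B}$ have one row per neuron and one column per sample, with $d\ge2$ and $B\ge3$, and let

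$$x^{n+1}=\mathrm{BatchNorm}\big(W^n\,\mathrm{ReLU}(x^n)\big),\qquad n=0,\dots,N-1. \tag{1}$$

Each row is centered and divided by $\sqrt{\sigma^2+\epsilon}$, where $\sigma^2$ is its batch variance. Scale and shift have their initial values $1$ and $0$, and biases cancel. Unless stated otherwise, $\epsilon=0$ and a constant row is sent to zero. We differentiate through the batch statistics and write $G^n=\partial L/\partial W^n$ and $G=(G^0,\dots,G^{N-1})$. The norm $|\cdot|$ is Euclidean or Frobenius. We assume the following for some $c,C>0$.

- **(A1)** The batch $x^0$ has a density that is at most $Ce^{-c|x|^2}$ everywhere and at least $c$ near the origin.
- **(A2)** The weights are independent standard normal variables, independent of $x^0$.
- **(A3)** $E[|g^N|^2\mid x^0,W]\le C$, and $P(|\langle g^N_j,z\rangle|\ge c\mid x^0,W)\ge c$ for every row $j$ and unit vector $z$.

Assumption (A1) covers independent samples from any nondegenerate Gaussian or from the uniform law on $[-1,1]^d$. The weight variance is irrelevant when $\epsilon=0$. Assumption (A3) covers an independent Gaussian output gradient. It also covers the squared loss with a fixed linear readout whose entries are nonzero, when the labels are a bounded function of the input plus Gaussian noise.

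**Theorem 1.** *Assume (A1)–(A3).*

*(a) $E|G|^p<\infty$ for every $0<p<1+1/N$.*

*(b) There is a set $\mathcal W$ of weights such that, for every $W\in\mathcal W$, some $c(W)>0$ and all large $t$,*

$$P\big(|G^0|>t\mid W\big)\ge c(W)\,t^{-(1+1/N)}. \tag{2}$$

*The same bound holds for $g^0$. The probability of $\mathcal W$ is positive for every $d\ge2$, and is at least $1-2Ne^{-c_B\sqrt d}$, where $c_B>0$ depends only on $B$.*

*Proof.* See Appendices A.2 and A.3. □

**Corollary 1.** *For $p>0$, $E|G|^p$ is finite if and only if $p<1+1/N$. For almost every $W\in\mathcal W$, the minibatch gradient has finite mean and infinite variance, and*

$$P(|G|>t\mid W)=t^{-(1+1/N)+o(1)}\qquad(t\to\infty).$$

*Proof.* Integrating (2) shows that the moment of order $1+1/N$ diverges. The rest follows from (a), Fubini's theorem and Markov's inequality. □

### 2.1 WHY DOES DEPTH MAKE THE TAIL HEAVIER?

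Here is the idea behind the exponent. Suppose that sample 1 passes the first ReLU, sample 2 passes it in one neuron with a tiny value $\delta$, and everything else is blocked. The activations are then within $\delta$ of perfect correlation, which has probability of order $\delta$.

At a further cost of $\delta$ in probability, the contribution of sample 1 nearly cancels in one neuron of the next layer. That neuron has standard deviation of order $\delta$ and amplifies the gradient by $1/\delta$.

Normalization also magnifies the trace of sample 2 in this neuron, which ought to end the degeneracy. ReLU, however, can erase the magnified trace while letting the amplified derivative pass through sample 1. Other neurons still carry sample 2 at size $\delta$. The next layer therefore inherits the degeneracy at no cost. After $N$ layers, the gradient has size $\delta^{-N}$ with probability of order $\delta^{N+1}$, which is (2). Part (a) shows that no other configuration gives a heavier tail.

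## 3 SOLUTIONS

The usual safeguard is $\epsilon>0$. Bounding every normalization by its worst case gives a variance of order $\epsilon^{-N}$. The true order is the square root of this. The following theorem supplies the upper bound that Anonymous asked for, in the finite-batch setting, together with a matching lower bound.

**Theorem 2.** *Assume (A1) and (A2), and let $g^N$ be independent and standard normal. There are $c,C>0$, depending only on $d$, $B$ and the input law, such that for all $N\ge1$ and $0<\epsilon\le1$,*

$$\big(c/\sqrt\epsilon\big)^N\le E|G|^2\le\big(C/\sqrt\epsilon\big)^N .$$

*Proof.* See Appendix A.4. □

The mechanism of Section 2.1 needs an activation that erases information. Any leak breaks it.

**Theorem 3.** *Assume (A1) and (A2), keep $\epsilon=0$, and replace ReLU by $\max(x,\alpha x)$ with $0<\alpha\le1$. Let $r\ge2$ be an integer with $B\ge r+1$ and $d\ge r^2$. Then $E|\partial x^N/\partial W|^p<\infty$ for all $0<p<r$ and all $N$. In particular, under (A3), $G$ has finite variance at every depth if $B\ge4$ and $d\ge9$.*

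*Proof.* See Appendix A.5. □

The case $\alpha=1$ is batch normalization without ReLU. For ReLU without normalization, the Jacobian is bounded by a polynomial in the inputs and weights and has all moments. The exponent $1+1/N$ thus requires both components.

Finally, one can control the update itself. WarmUp (Goyal et al., 2017) multiplies the gradient by a deterministic learning rate $\gamma$, which leaves the tail index unchanged. LALC, in its plain form without momentum, weight decay or regularizer, takes the first-layer step $\Delta=\min(\gamma,\eta|W^0|/|G^0|)\,G^0$.

**Corollary 2.** *Fix $\eta>0$. For almost every $W\in\mathcal W$, both the probability that this step is clipped and $E[|\Delta|^2\mid W]$ equal $\gamma^{1+1/N+o(1)}$ as $\gamma\to0$.*

*Proof.* Put $b=\eta|W^0|$. Conditionally on $W$, for $p\le2$ we have $b^2P(\gamma|G^0|>b)\le E|\Delta|^2\le b^{2-p}\gamma^pE|G^0|^p$. Apply Theorem 1. □

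Among $1/\gamma$ batches drawn at such weights, the expected number that need clipping is $\gamma^{1/N+o(1)}$. In a deep network, lowering the learning rate reduces this number very slowly.

## 4 DISCUSSION & FUTURE WORKS

Our results determine exponents, and the constants can be very small. For independent standard normal inputs, the batches used to prove (2) have probability at most $2^{-dB}$. There is therefore no conflict with measured explosion rates near $\pi/(\pi-1)$, or with reports that minibatch noise usually looks Gaussian (Xie et al., 2022). We have run no experiments and do not claim that this mechanism explains heavy tails observed in practice.

What the theorems establish is that $\pi/(\pi-1)$ cannot be the growth rate of the actual variance of a finite network with small $\epsilon$. They also show that a bounded-variance assumption on the gradient noise of (1) fails at $\epsilon=0$, however large the batch.

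Three problems remain open: the dependence of the constants on $d$ and $B$, the exact index of each $G^n$ with $n\ge1$, and the effect of residual connections and nonzero learned shifts.

## A APPENDIX

Let $\Pi$ be the orthogonal projection of $\mathbb R^B$ onto $H=\mathbf 1^\perp$. Let $A^n$ be the matrix with rows $a_i=\Pi\,\mathrm{ReLU}(x_i^n)$, and let $w_j$ be row $j$ of $W^n$. After dividing every $x^n$ by $\sqrt B$, which changes only constants, (1) becomes

$$x_j^{n+1}=h_j\big/\sqrt{|h_j|^2+\epsilon},\qquad h_j=(A^n)^\top w_j .$$

For a single layer we write $A,A'$ for $A^n,A^{n+1}$. Singular values are $s_1\ge s_2\ge\cdots$, and $e_i$ is a coordinate vector. The positive constants $c,C$ may change between lines and depend on $d$, $B$, $N$, the exponents and the assumptions. We write $a\asymp b$ if $cb\le a\le Cb$.

Every $y\in H$ has a nonpositive entry and an entry of at least $|y|/(2B)$. Hence

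$$c|y|\le|\Pi\,\mathrm{ReLU}(y)|\le|y|. \tag{3}$$

### A.1 PROOF OF PROPOSITION 1

The vector $\mathrm{ReLU}(bt)$ lies in the span of the positive and negative parts $t_+,t_-$ of $t$. So $\sigma_j\le C|w_j^\parallel|$, where $w_j^\parallel$ is the projection of $w_j$ onto this span. The ratio in the proposition equals $\frac1{2d}\sum_j\sigma_j^{-2}\sum_it_i^2W_{ji}^2$.

Choose a unit vector $\nu$ supported on the support of $t$ and orthogonal to $t_\pm$. Then $\sum_it_i^2W_{ji}^2\ge c\langle w_j,\nu\rangle^2$, and the right side is independent of $w_j^\parallel$. In dimension at most two, $E|w_j^\parallel|^{-2}=\infty$. This proves the proposition.

### A.2 PROOF OF THEOREM 1(a)

It suffices to treat $1<p<1+\theta$ with $\theta<1/N$. If $A^0=0$, then $G=0$. Otherwise replace $A^0$ by $A^0/|A^0|$, which does not change the network as a function of $W$. Almost surely every $h_j$ is nonzero, so (3) gives $|A^n|\asymp1$ for all $n$. Define

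$$\Gamma_n=\max_j\frac{1+|w_j|}{|h_j|}\quad\text{if }\operatorname{rank}A^n\ge2,\qquad\Gamma_n=1\quad\text{if }\operatorname{rank}A^n=1 .$$

In both cases $\Gamma_n\ge c$.

**Lemma 1.** *Almost surely, $|\partial x^N/\partial W|\le C\prod_{n<N}\Gamma_n$.*

*Proof.* Fix $x^0$. A real-analytic function on a ball either vanishes identically or has a null zero set. By induction over layers, almost every $W$ therefore has a neighborhood on which all $x^n$ and $A^n$ are analytic, and on which every $2\times2$ minor of $A^n$ that vanishes at $W$ vanishes identically.

Let dots denote a derivative in a unit direction in $W$, so that $\dot A^0=0$ and $|\dot A^{n+1}|\le|\dot x^{n+1}|$. If $\operatorname{rank}A^n\ge2$, then
$$|\dot x_j^{n+1}|\le|\dot h_j|/|h_j|\le C\Gamma_n(1+|\dot A^n|).$$
If the rank is one, it is one nearby. Then locally $x_j^{n+1}=\pm a_i/|a_i|$ with a constant sign, where $a_i$ is the longest row at $W$, so $|\dot x_j^{n+1}|\le C|\dot A^n|$. Iterating gives the lemma. □

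By (A3), it remains to show that $E\prod_n\Gamma_n^p<\infty$. We integrate out the layers from last to first, and keep count of the degree of the singularities that appear.

Write $[z]=|z|^{-\theta}$ for $z\ne0$, and $[0]=0$. Call a polynomial in the entries of $A$ *row-homogeneous* if it is homogeneous in each row separately. Let $\mathcal P_m$ consist of the finite positive combinations of functions $[F(A)]$, with $F$ row-homogeneous of total degree at most $m$. Then $\mathcal P_m\mathcal P_{m'}\subset\mathcal P_{m+m'}$.

Put $\kappa(A)=s_2(A)$. Every $2\times2$ minor is at most $s_1s_2$ in absolute value. So, for $|A|\le C$,

$$[\kappa(A)]\le C\sum_{2\times2\text{ minors }\mu}[\mu(A)]\in\mathcal P_2. \tag{4}$$

Set $\mathcal V_0=\mathcal P_0$ and $\mathcal V_k=\mathcal P_k+[\kappa]\,\mathcal P_{k-1}$ for $k\ge1$.

**Lemma 2.** *For $0\le k<N$ and $V\in\mathcal V_k$, there is $V'\in\mathcal V_{k+1}$ such that $E[\Gamma^pV(A')\mid A]\le V'(A)$ whenever $|A|\asymp1$.*

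We use the inequality of Carbery & Wright (2001): a nonzero polynomial $Q$ of degree at most $m$ in a standard Gaussian vector satisfies $P(|Q|\le u\|Q\|_{L^2})\le Cm\,u^{1/m}$ for all $u>0$. Consequently,

$$E|Q|^{-q}\le C\|Q\|_{L^2}^{-q}\qquad\text{for }q>0,\ qm<1. \tag{5}$$

*Proof of Lemma 2.* Rescaling $A$ leaves $A'$ unchanged and alters the other quantities by bounded factors, so assume $|A|=1$. Write $\kappa=\kappa(A)$. For a set $S$ of samples, let $D_S$ be the coordinate projection and $M_S=\Pi D_S$. The *active set* of a neuron is the set of samples on which it is positive. It is nonempty and proper.

**Step 1: a change of measure.** Fix a neuron $j$ and $t\ge0$. Let $E_t$ be expectation after reweighting by $e^{-t^2|h_j|^2/2}/Z_t$, where

$$Z_t=\det(I+t^2AA^\top)^{-1/2}\le\frac{C}{(1+t)(1+t\kappa)} .$$

As in the Laplace method of Yang et al. (2019), the identity $|h|^{-p}=c_p\int_0^\infty t^{p-1}e^{-t^2|h|^2/2}\,dt$ gives, for $Y\ge0$,

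$$E\big[|h_j|^{-p}Y\big]=c_p\int_0^\infty t^{p-1}Z_t\,E_tY\,dt. \tag{6}$$

Under $E_t$ we may write $w_j=(I+t^2AA^\top)^{-1/2}\xi_j$ and $w_i=\xi_i$ for $i\neq j$, with $\xi$ standard Gaussian. Put

$$R=\sqrt{1+t^2}\,(I+t^2AA^\top)^{-1/2},\qquad\hat h_j=A^\top R\,\xi_j,\qquad\hat h_i=A^\top\xi_i\quad(i\ne j).$$

Since $s_1(A)\le1$, we have $R\succeq I$ and $s_1(A^\top R)\le1$. Thus $|\hat h_i|\le|\xi_i|$ and $|w_i|\le|\xi_i|$ for all $i$. When the active sets are $S_1,\dots,S_d$, the rows of $A'$ are $a_i'=M_{S_i}\hat h_i/|\hat h_i|$.

Let $F$ be row-homogeneous of degree $m\le N$. For these active sets,
$$[F(A')]\le(1+|\xi|)^{m\theta}[Q(\xi)],\qquad Q(\xi)=F(M_{S_1}\hat h_1,\dots,M_{S_d}\hat h_d).$$
Let $Q_0$ be the same polynomial with $R=I$. It is obtained from $Q$ by the invertible contraction $\xi_j\mapsto R^{-1}\xi_j$. So $Q\equiv0$ exactly when $Q_0\equiv0$. Comparing suprema on the unit ball and using equivalence of norms, every coefficient of $Q_0$ is at most $C\|Q\|_{L^2}$ in absolute value.

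These coefficients are polynomials of degree $m$ in $A$. They are row-homogeneous, because scaling row $l$ of $A$ has the same effect on $Q_0$ as scaling column $l$ of $\xi$. Let $U_F\in\mathcal P_m$ be the sum of $[\,\cdot\,]$ over all coefficients and all choices of active sets. By (5) and Hölder's inequality, for fixed $K\ge0$ and $q\ge1$ with $qm\theta<1$,

$$\big\|(1+|\xi|)^K[F(A')]\big\|_{L^q(E_t)}\le C\,U_F(A),\quad\text{uniformly in }t. \tag{7}$$

**Step 2: $A$ has rank one.** Here $\Gamma=1$. By (4), $V$ is bounded by a member of $\mathcal P_{k+1}$. By (7) with $t=0$, so is $E[V(A')\mid A]$.

From now on $\kappa>0$. We bound $\Gamma^p$ by $\sum_j(1+|w_j|)^p|h_j|^{-p}$ and treat one $j$ at a time.

**Step 3: a term $[F]$ with $\deg F\le k$.** By (6), (7) and $1<p<2$, its contribution is at most

$$C\,U_F(A)\int_0^\infty\frac{t^{p-2}}{1+t\kappa}\,dt=C\kappa^{1-p}U_F(A)\le C[\kappa]\,U_F(A)\in[\kappa]\,\mathcal P_k .$$

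**Step 4: a term $[\kappa][F]$ with $\deg F\le k-1$.** Split according to the active set $S$ of neuron $j$.

*Case 1: $D_SA^\top$ has rank at most one.* Let $\delta$ be the smallest nonzero absolute difference between two entries in the same row of $A'$. We claim that $\kappa(A')=0$ or $\kappa(A')\ge c\delta$.

Let $u$ be the ReLU output of neuron $j$. If $\kappa(A')>0$, some other neuron has a ReLU output $v$ with $\Pi v$ not parallel to $\Pi u$. Both $u$ and $v$ have minimum $0$ and maximum at least $c$. The rank condition gives $v=\lambda u$ on $S$ for some $\lambda\ge0$. Also,
$$\kappa(A')\ge c\,|\Pi u\wedge\Pi v|=cB^{-1/2}\,|\mathbf 1\wedge u\wedge v| .$$
It therefore suffices to find a $3\times3$ minor of $(\mathbf 1,u,v)$ of size at least $c\delta$.

If $v_b\ne v_{b'}$ for some $b,b'\notin S$, take $a$ maximizing $u_a$. The minor on $a,b,b'$ is $\pm u_a(v_b-v_{b'})$.

Otherwise $v$ equals a constant $\nu$ off $S$. We have $\nu>0$, since otherwise $v=\lambda u$. Then $\min v=0$ forces $\lambda=0$, so $\nu=\max v\ge c$. As $\Pi v$ is not parallel to $\Pi u$, there are $a,a'\in S$ with $u_a\ne u_{a'}$. The minor on $a,a'$ and any $b\notin S$ is $\pm\nu(u_a-u_{a'})$. This proves the claim.

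In this case, then, $[\kappa(A')]$ is bounded by a fixed member of $\mathcal P_1$. The whole term is bounded by a member of $\mathcal P_k$, and Step 3 applies.

*Case 2: $D_SA^\top$ has rank at least two.* So does $X=M_SA^\top$, because $\Pi$ is injective on vectors supported on a proper subset. Let $|\Lambda^2X|>0$ be the Euclidean norm of the vector of its $2\times2$ minors.

The eigenvalues of $R$ are $\rho_l=\big((1+t^2)/(1+t^2s_l(A)^2)\big)^{1/2}$, and $1\le\rho_1\le\rho_2\le\cdots$. The smallest singular value of $\Lambda^2R$ is $\rho_1\rho_2$. Since $s_1(XR)\le1$,

$$s_2(XR)\ge c|\Lambda^2(XR)|\ge c\rho_2|\Lambda^2X|\ge c\,\frac{1+t}{1+t\kappa}\,|\Lambda^2X|. \tag{8}$$

Fix $i\ne j$, and let $D$ be the distance from $XR\xi_j$ to the line $\mathbb Ra_i'$. When neuron $j$ has active set $S$,
$$\kappa(A')\ge c|a_j'\wedge a_i'|\ge cD/|\xi_j|.$$
Conditionally on $\xi_i$, the Gaussian vector $XR\xi_j$ has standard deviation at least $s_2(XR)$ in some direction orthogonal to $a_i'$. Hence $\|D^{-\theta}\|_{L^{q'}(E_t)}\le Cs_2(XR)^{-\theta}$ whenever $q'\theta<1$.

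Since $k\theta<1$, there are conjugate exponents $q,q'$ with $q(k-1)\theta<1$ and $q'\theta<1$. By Hölder's inequality and (6)–(8), the contribution of this case is at most

$$C\,U_F(A)\,|\Lambda^2X|^{-\theta}\int_0^\infty t^{p-1}(1+t)^{-1-\theta}(1+t\kappa)^{\theta-1}\,dt .$$

The integral is bounded independently of $\kappa$, because $p-1<\theta<1$. Each minor of $X$ is bilinear in two rows of $A$, so $|\Lambda^2X|^{-\theta}$ is bounded by a member of $\mathcal P_2$. The contribution is therefore bounded by a member of $\mathcal P_{k+1}$.

Adding the bounds over all terms, neurons, sets $S$ and cases gives a single $V'$ that works for every $A$. □

Applying Lemma 2 $N$ times, starting from $V=1$, gives $E[\prod_n\Gamma_n^p\mid x^0]\le V(A^0)$ for some $V\in\mathcal V_N$. To integrate over $x^0$, by (A1) we may take its entries to be independent centered Gaussians. Undoing the normalization of $A^0$ costs only a power of $1+|x^0|$, which has all moments.

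On each orthant, every row of the unnormalized $A^0$ is linear in the corresponding row of $x^0$. The terms in $\mathcal P_N$ are then integrable by (5), since $N\theta<1$.

For the terms in $[\kappa]\mathcal P_{N-1}$, use (4). On each orthant, a minor agrees with a bilinear form $\langle x_i^0,Kx_l^0\rangle$ in two independent rows. If $K\neq0$, this form is distributed as a centered Gaussian times the independent factor $|Kx_l^0|$. It thus has negative moments of every order below $1$. Hölder's inequality and (5) apply, because $\theta+(N-1)\theta<1$. This proves part (a).

### A.3 PROOF OF THEOREM 1(b)

We work near batches consisting of one cluster and one exceptional sample. This shape also appears in the study of forward propagation by Nachum et al. (2024).

**One neuron.** The vectors $y_1=\Pi e_1$ and $y_2=\Pi e_2$ are linearly independent, since $B\ge3$. Let $h=P(y_1+ry_2)$ with $|r|<1/B$. Sample 1 has the sign of $P$, and all other samples have the opposite sign. Put

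$$\ell(r)=|y_1+ry_2|,\qquad\psi(r)=\langle y_1,y_1+ry_2\rangle/\ell(r).$$

Using $\mathrm{ReLU}(z)=z+\mathrm{ReLU}(-z)$ when $P<0$, we get

$$\Pi\,\mathrm{ReLU}(h/|h|)=\varphi_\pm(r)\,y_1+\chi_\pm(r)\,y_2,\qquad\pm=\operatorname{sign}P, \tag{9}$$

where $\varphi_+=\psi$, $\chi_+=0$, $\varphi_-=\psi-1/\ell$ and $\chi_-=-r/\ell$. Note that $0<|\varphi_\pm(0)|\le1$, $\chi_\pm(0)=0$ and $\chi_-'(0)\ne0$.

The function $\psi$ is $|y_1|$ times the cosine of the angle between $y_1$ and $y_1+ry_2$. So on the interval $J=(\max\psi(\pm1/B),|y_1|)\subset(0,1)$ it has two smooth inverse branches with nonzero derivative. One takes values in $(0,1/B)$ and the other in $(-1/B,0)$.

**The set $\mathcal W$.** Start with $j_0=1$, $\bar u^0=(0,1,\dots,1)$ and $\bar v^0=e_2$. Given $j_n,\bar u^n,\bar v^n$, call $W^n$ *good* if the following two conditions hold.

1. Some $j\le d/2$ has $-\langle w_j,\bar u^n\rangle/W^n_{j,j_n}\in J$. Let $j_{n+1}$ be the first such $j$, and let $\bar z_n$ be this ratio.
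2. The vector $\bar P^n=W^n(\bar u^n+\bar z_ne_{j_n})$ has a negative entry.

Put $\bar Q^n=W^n\bar v^n$. By construction, $\bar P^n_{j_{n+1}}=0$. Outside a null set, which we discard, all other entries of $\bar P^n$ and all entries of $\bar Q^n$ are nonzero. For $k\ne j_{n+1}$, with $\pm=\operatorname{sign}\bar P_k^n$, set
$$\bar u_k^{n+1}=\varphi_\pm(0),\qquad\bar v_k^{n+1}=\chi_\pm'(0)\,\bar Q^n_k/\bar P^n_k ,$$
and set both to zero at $k=j_{n+1}$. Condition 2 keeps $\bar v^{n+1}\ne0$.

Given the earlier layers, the ratios in condition 1 are independent Cauchy variables of scale $|\bar u^n|\in[c_B,\sqrt d]$. Each lies in $J$ with probability at least $c_B/\sqrt d$. The rows $k>d/2$ are independent of $\bar z_n$. So $W^n$ is good with conditional probability at least

$$\big(1-(1-c_B/\sqrt d)^{\lfloor d/2\rfloor}\big)\big(1-2^{-\lceil d/2\rceil}\big).$$

Let $\mathcal W$ be the event that all layers are good. It has the stated probability. Fix $W\in\mathcal W$ and any $\bar z_N\in J$. Constants may now depend on $W$.

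**The batches.** Let the first column of $x^0$ be $u^0=(z_0,\zeta)$, with $\zeta\in\mathbb R^{d-1}$ near $(1,\dots,1)$. Let entry $(2,2)$ be $\delta>0$, and let all other entries lie in $(-1,0)$. The rows of $A^0$ are $u_i^0y_1+\delta v_i^0y_2$, with $v^0=e_2$.

Treat $z=(z_0,\dots,z_N)$ as free variables near $\bar z$. Define recursively $P^n=W^nu^n$, $Q^n=W^nv^n$ and

$$u_k^{n+1}=\varphi_\pm\Big(\frac{\delta Q_k^n}{P_k^n}\Big),\qquad v_k^{n+1}=\frac1\delta\,\chi_\pm\Big(\frac{\delta Q_k^n}{P_k^n}\Big)\qquad(k\ne j_{n+1}),$$

with $\pm=\operatorname{sign}\bar P_k^n$. For the remaining neuron set $u^{n+1}_{j_{n+1}}=z_{n+1}$ and $v^{n+1}_{j_{n+1}}=0$.

Since $\chi_\pm(0)=0$, these are smooth functions of $(\delta,\zeta,z)$ near $(0,\mathbf 1,\bar z)$, where $P^n=\bar P^n$ and $Q^n=\bar Q^n$. Let $r_n$ be the inverse branch of $\psi$ that has the sign of $\bar Q^n_{j_{n+1}}$. By (9), for small $\delta>0$ the actual rows of every $A^n$ are $u_i^ny_1+\delta v_i^ny_2$, provided that

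$$\Phi_n:=P^n_{j_{n+1}}-\frac{\delta\,Q^n_{j_{n+1}}}{r_n(z_{n+1})}=0,\qquad n=0,\dots,N-1. \tag{10}$$

The function $\Phi_n$ does not depend on $z_k$ for $k>n+1$, and

$$\frac{\partial\Phi_n}{\partial z_k}=O(\delta)\ \ (k<n),\qquad\frac{\partial\Phi_n}{\partial z_n}=W^n_{j_{n+1},j_n}\ne0,\qquad\Big|\frac{\partial\Phi_n}{\partial z_{n+1}}\Big|\asymp\delta .$$

Equations (10) hold at $(0,\mathbf 1,\bar z)$. By the implicit function theorem, they determine $z_0,\dots,z_{N-1}$ as smooth functions of $(\delta,\zeta,z_N)$ on a fixed box.

Differentiate (10) in $z_N$, and denote this derivative by a dot. For small $\delta$, induction on $n$ gives $|\dot z_n|\asymp\delta|\dot z_{n+1}|$, because the terms with $k<n$ contribute only $O(\delta)|\dot z_n|$. As $\dot z_N=1$,

$$|\dot z_n|\asymp\delta^{N-n}.$$

For each small $\delta$ and each $\zeta$ in the box, $z_0$ therefore ranges over an interval of length $\asymp\delta^N$. On this interval the first entry of $x^N_{j_N}$ equals $z_N$, so $|\partial x^N_{j_N}/\partial z_0|\ge c\delta^{-N}$. The other output rows are smooth functions of $(\delta,\zeta,z_0,\dots,z_{N-1})$, so their derivatives in $z_0$ are $O(\delta^{1-N})$. No entry of any $x^n$ vanishes, so the network is smooth at these batches.

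**The probability.** The batches just constructed with $\delta<\delta_0$ form a bounded set of Lebesgue measure at least $c\int_0^{\delta_0}\delta^N\,d\delta\asymp\delta_0^{N+1}$. By scale invariance, we may shrink this set by a fixed factor into the region where the density is bounded below. This changes only constants.

At each such batch, (A3) and Markov's inequality for $|g^N|$ give $|\partial L/\partial x^0_{11}|\ge c\delta_0^{-N}$ with conditional probability at least $c$. Taking $\delta_0$ to be a small multiple of $t^{-1/N}$ proves (2) for $g^0$.

Finally, $x^0_{11}\asymp1$ is the only nonzero entry in row 1 of $\mathrm{ReLU}(x^0)$. Scaling it is the same as scaling column 1 of $W^0$, so
$$x^0_{11}\,\frac{\partial L}{\partial x^0_{11}}=\sum_jW^0_{j1}G^0_{j1}.$$
Hence (2) holds for $G^0$ as well. This proves part (b).

*Remark.* The conclusions about $G$ also hold if the first block receives $\mathrm{BatchNorm}(x^0)$ instead of $x^0$. At the end of A.2, the rows of $A^0$ are then divided by numbers at most $|x^0|$, which row-homogeneity absorbs. In A.3, the input rows have a joint density bounded below on the unit spheres of $H$. Take row 1 near the direction $y_1+ry_2$ with $\psi(r)=\bar z_0$, using its first entry $z_0$ as a coordinate. Take row 2 near the direction $(B-2,0,-1,\dots,-1)$, using its second entry $\delta$ as a coordinate. Take the other rows near the direction $y_1$, and let $\zeta$ collect the remaining coordinates. The argument then runs with a different $\bar u^0$, whose nonzero entries still lie in $[c_B,1]$.

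### A.4 PROOF OF THEOREM 2

Put $\tau=\sqrt\epsilon$. In this proof constants do not depend on $N$ or $\tau$, and $A^0$ is not rescaled. Since $g^N$ is independent and standard normal, $E|G|^2=E|\partial x^N/\partial W|^2$.

**Upper bound.** Let $\Gamma_n=\max_j(1+|w_j|)(|h_j|^2+\tau^2)^{-1/2}$. The chain rule gives
$$|\partial x^N/\partial W^n|\le|A^n|\prod_{m=n}^{N-1}(C\Gamma_m).$$

Suppose $A\ne0$, and let $z\in\mathbb R^d$ be the image of its top left singular vector under the weight matrix. Then $z$ is standard Gaussian and $|h_j|\ge c|A||z_j|$. Hence

$$E[\Gamma^2\mid A]\le C\int_{\mathbb R}\frac{ds}{|A|^2s^2+\tau^2}\le\frac C{\tau|A|}.$$

By (3), $1/|A'|\le C\big(1+\tau/(|A||z|)\big)$. Also $\Gamma\le\max_j(1+|w_j|)/\tau$, and $E[\max_j(1+|w_j|)^2/|z|]<\infty$ because $d\ge2$. Together these give

$$E\Big[\frac{\Gamma^2}{|A'|}\ \Big|\ A\Big]\le\frac C\tau\cdot\frac1{|A|}.$$

Iterating and using $|A^N|\le\sqrt d$, we obtain $E|\partial x^N/\partial W^n|^2\le(C/\tau)^{N-n}E|A^n|$. Since $E|A^n|\le C$, summing over $n$ proves the upper bound.

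**Lower bound.** Let $\Omega_0$ be the event that the first column $u^0$ of $x^0$ lies in a fixed small cube $[b,2b]^d$, $b>0$, and all other entries are negative. By (A1), $P(\Omega_0)\ge c$. On this event the rows of $A^n$ are $u_i^ny_1$, where $y_1=\Pi e_1$ and

$$u_j^{n+1}=\varphi(P_j^n),\qquad P^n=W^nu^n,\qquad\varphi(P)=\frac{P}{\sqrt{P^2|y_1|^2+\tau^2}}\times\begin{cases}(B-1)/B,&P>0,\\1/B,&P\le0.\end{cases}$$

We have $\varphi'\ge c/\tau$ on $[\tau,2\tau]$ and $\varphi\ge c$ on $[1,2]$. Let
$$\Omega_{n+1}=\Omega_n\cap\{P_1^n\in[\tau,2\tau],\ P_2^n\in[1,2]\}.$$
On $\Omega_n$ we have $|u^n|\asymp1$, so $\Omega_{n+1}$ has conditional probability at least $c\tau$.

Let dots denote $\partial/\partial W^0_{11}$, and put $T_n=|u^n\wedge\dot u^n|$. On $\Omega_1$, $T_1\ge\varphi(P^0_2)\varphi'(P^0_1)u_1^0\ge c/\tau$. Thus $E[T_1^2;\Omega_1]\ge c/\tau$.

For $n\ge1$, condition on the earlier layers and on $P^n$. Then $W^n\dot u^n$ is a fixed vector plus $T_n/|u^n|$ times a standard Gaussian vector. The minor $u_2^{n+1}\dot u_1^{n+1}-u_1^{n+1}\dot u_2^{n+1}$ therefore has conditional second moment at least $\varphi(P_2^n)^2\varphi'(P_1^n)^2T_n^2/|u^n|^2$. It follows that
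$$E[T_{n+1}^2;\Omega_{n+1}]\ge(c/\tau)\,E[T_n^2;\Omega_n].$$
Since $T_N\le C|\dot x^N|$, this proves the theorem.

### A.5 PROOF OF THEOREM 3

Define $A^n$ with the leaky activation, and rescale $A^0$ to norm one. Constants may depend on $\alpha$. Each row of $A'$ is $Mh_j/|h_j|$, where $M=\Pi D$ and $D$ is one of finitely many diagonal matrices with entries in $\{\alpha,1\}$. On $H$ we have $\langle Mh,h\rangle\ge\alpha|h|^2$, so the singular values of $M:H\to H$ lie in $[\alpha,1]$. Thus $|A^n|\asymp1$. The chain rule gives $|\partial x^N/\partial W|\le C\prod_n\Gamma_n$, where $\Gamma_n=\max_j(1+|w_j|)/|h_j|$.

Put $\mathrm{vol}(A)=s_1(A)\cdots s_r(A)$. A related determinant potential is used by Meterez et al. (2024). We show that, when $\mathrm{vol}(A)>0$,

$$E\big[\Gamma^p\,\mathrm{vol}(A')^{-p}\mid A\big]\le C\,\mathrm{vol}(A)^{-p}. \tag{11}$$

**Step 1.** If $A''$ consists of at least $rK$ specified rows of $A'$ and $0<q<K$, then $E\,\mathrm{vol}(A'')^{-q}\le C\,\mathrm{vol}(A)^{-q}$.

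To see this, fix a subspace $U$ of dimension $i-1<r$. For each fixed $M$, the Gaussian vector $MA^\top w_k$ has standard deviation at least $\alpha s_i(A)$ in some direction orthogonal to $U$. Summing over $M$, and using $|h_k|\le C|w_k|$ with Hölder's inequality, gives
$$E\,\mathrm{dist}(a_k',U)^{-b}\le Cs_i(A)^{-b}\qquad(0<b<1).$$
The largest of $K$ independent such distances is at least their geometric mean. Its negative $q$-th moment is therefore at most $Cs_i(A)^{-q}$.

Form $r$ disjoint groups of $K$ rows. From each group in turn, choose the row farthest from the span of those already chosen. The product of these distances is at most $\mathrm{vol}(A'')$, and successive conditioning proves the claim.

The same argument applies to independent Gaussian input rows, with $K=r$, since $d\ge r^2$. With (A1) and Hölder's inequality, it gives $E\,\mathrm{vol}(A^0)^{-p}<\infty$ for $p<r$.

**Step 2.** Fix $j$, let $A''$ be $A'$ without row $j$, and condition on $A''$. Let $t_i$ be its singular values, padded with zeros, and let $v_i$ be a corresponding orthonormal basis of $H$. By Step 1, $t_r>0$ almost surely. Define $T:H\to H$ by $Tv_i=v_i/t_{\min(i,r)}$.

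In this basis, $A'^\top A'=\mathrm{diag}(t_i^2)+a_j'a_j'^\top$. Expanding the sum of its principal $r\times r$ minors gives

$$C\,\mathrm{vol}(A')^2\ge\sum_i\langle a_j',v_i\rangle^2\,\frac{t_1^2\cdots t_r^2}{t_{\min(i,r)}^2}=\mathrm{vol}(A'')^2\,|Ta_j'|^2 .$$

So $|h_j|\,\mathrm{vol}(A')\ge c\,\mathrm{vol}(A'')\,|Yw_j|$, where $Y=TMA^\top$ for one of finitely many $M$. The $r$ smallest singular values of $T$ are $1/t_1,\dots,1/t_r$. Hence $\mathrm{vol}(Y)\ge\alpha^r\,\mathrm{vol}(A)/\mathrm{vol}(A'')$.

For fixed $M$, the arithmetic–geometric mean inequality gives $|Yw_j|\ge(\mathrm{vol}(Y)\,|z_1\cdots z_r|)^{1/r}$, with $z_1,\dots,z_r$ independent and standard normal. Since $p/r<1$, summing over $M$ yields

$$E\big[(1+|w_j|)^p|h_j|^{-p}\,\mathrm{vol}(A')^{-p}\mid A,A''\big]\le C\,\mathrm{vol}(A)^{-p/r}\,\mathrm{vol}(A'')^{-p(1-1/r)} .$$

Now apply Step 1 with $K=r-1$ and $q=p(1-1/r)<K$. This is allowed because $d-1\ge r(r-1)$. Summing over $j$ gives (11).

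Finally, $\mathrm{vol}(A^N)\le C$, so iterating (11) gives $E\prod_n\Gamma_n^p\le C\,E\,\mathrm{vol}(A^0)^{-p}<\infty$. The last assertion of the theorem is the case $r=3$, $p=2$. This proves the theorem.
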